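# The Price of Locality in Physical Sorting of Mobile Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Red and blue agents start on the bottom row of a $2\times m$ grid and move synchronously, without collisions, until the blue agents fill the leftmost columns and the red agents fill the rightmost. Rabinovich, Amir and Bruckstein showed that the optimal centralized makespan is $F$ or $F+1$, for an explicit parameter $F$ of the initial configuration. We ask how fast information must travel along the grid for local control to compete with this optimum.

Suppose information travels at most $c\ge1$ columns per step, and agents know $m$ and their column numbers. We show that the best worst-case time to become and remain sorted, over configurations with $F\le D$, is $\Theta(D+\sqrt{mD/c})$ for all $1\le D<m$. We then consider a weaker goal that tolerates empty columns among the agents and has the same centralized optimum up to one step. Here there is a sharp threshold at $c=3$. If signals are relayed along the grid at speed $3$ and column parity is known, $F+4$ steps always suffice. For every $c<3$, a constant factor greater than $1$ is lost. The same is true for every finite $c$ if agents never back up.

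**Keywords:** swarm robotics, physical sorting, locality, competitive analysis, mobile vehicles

## 1. Introduction

Imagine an agent in the middle of a long line of agents that all want to travel right. It sees neither end of the line, and the row beside it is empty. If the road ahead is clear, the line should spread over both rows and leave at once. If an agent is coming the other way, one row must be kept free. If a straggler is approaching from behind, the line should wait for it. Our agent will eventually learn which case it is in, but it must act now. How much does this cost, and how does the cost depend on the speed at which news arrives?

We study this question in the physical sorting model of Rabinovich, Amir and Bruckstein [1]. They proved that a local rule is within one step of the centralized optimum on *normal* configurations, where the leftmost agent is red and the rightmost is blue. They left open whether decentralized agents can do comparably well on the remaining configurations. The difficulty they identified is that an agent cannot tell whether it will face oncoming traffic.

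We measure locality by a *signal speed* $c$: the state of a column at time $t$ may depend only on the initial configuration within distance $ct$. There turn out to be two separate obstacles.

The first is that a sorted configuration has no empty column among the red agents. For agents that know $m$ and their column numbers, the optimal worst-case time to become and remain sorted is
$$\Theta\big(D+\sqrt{mD/c}\big)$$
over configurations with $F\le D$, where $1\le D<m$ (Theorem 4.1). If they know only the parity of their column, it is $\Theta(D+m/c)$. In particular, no algorithm of bounded range is within a constant factor of the centralized optimum, which answers the question of [1] negatively. The square-root bound is attained by agents that never communicate. They crowd together slightly according to a fixed schedule, so that a spare agent is waiting near any empty column.

The second obstacle is the one identified in [1]. To isolate it, we ask only that the agents be *delivered*: the $n_1$ red agents must lie in the last $n_1$ columns and the $n_2$ blue agents in the first $n_2$. This still takes at least $F$ steps. We show that it can always be done in $F+O(1)$ steps **if and only if $c\ge3$** (Theorem 6.2). Our algorithm uses column parity and signals that can cross empty columns. Its agents leave at full speed in both rows, and reverse when warned of oncoming traffic. We also prove that reversing is unavoidable at every finite signal speed.

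## 2. Related Work

The closest work is [1]. We take from it the model, the parameter $F$, and the alternating split of agents between the rows. Our Lemma 6.3 is a variant of its main lower-bound argument. Rabinovich and Bruckstein [2] later gave local finite-memory algorithms that bring exiting vehicles to a designated lane. Their time bounds depend on the grid size and the numbers of vehicles and empty cells, and are not relative to the optimum of the instance. We know of no earlier instance-wise guarantee or impossibility result for local sorting of non-normal configurations.

For centralized planning on grids, Demaine et al. [3] obtain makespan within a constant factor of optimal, and Gozon and Yu [4] study colored sliding-tile puzzles. Both use different motion rules. Local grid algorithms such as the gathering algorithm of [5] are optimal in the worst case for a given number of robots. Measuring local algorithms against the distance of the instance from a solution is closer in spirit to fault-local mending [6].

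Our lower bounds use indistinguishability, as is standard in distributed computing [7]. The advance rule of Section 5 is related to the multi-occupancy traffic automaton of Nishinari and Takahashi [8] and to the look-ahead rules of Fukś and Boccara [9]. Its schedule is the van der Corput sequence [10]. Describing trajectories by minima of linear functions, as in Section 7, is familiar from Newell's car-following model [11].

## 3. Model

There are $n_1$ red and $n_2$ blue agents on distinct cells of the bottom row of a $2\times m$ grid. Step $t$ leads from time $t$ to time $t+1$. In each step, an agent stays or moves to an adjacent empty cell, and no two agents may enter the same cell. Say that an agent *claims* the cells it occupies at the beginning and end of a step. A step is then legal exactly when no cell is claimed twice.

A column is *mixed* if it contains both colors. A configuration is *sorted* if no column is mixed, the columns containing blue agents form a prefix, and those containing red agents form a suffix. A column may hold two agents of the same color.

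**Definition 3.1.** For a red agent $A$ in the initial configuration, $\mathrm{front}(A)$ is the number of columns to its right that contain no red agent, and $\mathrm{back}(A)$ is the number of red agents to its left. The agent is *inner* if some blue agent starts to its right, and *outer* otherwise. The definitions for blue agents are mirrored. Let $F$ be the largest of the values $\mathrm{front}(A)+\mathrm{back}(A)$ over inner agents and $\mathrm{front}(A)$ over outer agents.

This is the quantity $f^*_{max}$ of [1]. If the red agents start in columns $a_1>a_2>\dots$, the $i$th has front $m+1-i-a_i$.

**Theorem 3.2** ([1])**.** *The least number of steps in which a centralized algorithm can sort a given initial configuration is $F$ or $F+1$.*

An *algorithm* assigns a legal run to each initial configuration.

**Definition 3.3.** An algorithm has **signal speed** $c\ge1$ if the contents of the two cells of column $x$ at time $t$ are determined by $m$, $x$, $t$ and the initial contents of the columns within distance $ct$ of $x$. It is **parity-only** if they are determined by $t$, $x \bmod 2$ and the initial word in positions $x-\lfloor ct\rfloor,\dots,x+\lfloor ct\rfloor$. Positions off the grid are read as a wall symbol.

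Agents that sense and communicate within $r$ columns have signal speed $r+1$, even with unlimited memory and messages. The definition also allows roadside relays that carry signals across empty columns.

**Definition 3.4.** The **makespan** of a run is the first time at which it is sorted. Its **settling time** is the first time from which it remains sorted.

A central controller can stop all agents once they are sorted, so the distinction does not arise in [1]. Local agents need not know that sorting is complete. We therefore use settling time, and also give lower bounds for makespan.

## 4. A lower bound on sorting time

This section and the next establish our first result.

**Theorem 4.1.** *Let $c\ge1$ and $1\le D<m$. Consider the worst settling time over initial configurations with $m$ columns and $F\le D$. Its minimum over algorithms of signal speed $c$ is*
$$\Theta\big(D+\sqrt{mD/c}\big),$$
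*and its minimum over parity-only algorithms of signal speed $c$ is $\Theta(D+m/c)$. The constants are absolute, and the algorithms attaining these bounds do not depend on $D$.*

The idea of the lower bound is that a gap can be filled only by spare agents that were already on their way before the gap was discovered. They must be sent to every place where a gap might be, and $T$ steps produce at most $T$ of them.

Fix an algorithm of signal speed $c$ and integers $T\ge d\ge1$. Put $L=\lfloor cT\rfloor$. Starting at column $T+1$, mark off as many consecutive *windows* of $d+2L\le 3cT$ columns as fit, and let $N$ be their number. Since $m<T+3cT(N+1)$,
$$N\le 2T/d\quad\Longrightarrow\quad m<10cT^2/d. \tag{4.1}$$

Let $U$ be the initial configuration with a red agent in every column. For a nonempty set $J$ of windows, obtain $U_J$ by emptying the middle $d$ columns of each window in $J$. Then $F(U_J)=d|J|$. The *surplus* of a set of columns at time $t$ is the number of agents it holds **in the run on $U$**, minus the number of its columns.

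**Lemma 4.2.** *Let $t\le T$.*

*(a) If $U_J$ is sorted at time $t$, then each window in $J$ has surplus at least $d$, and every other column $x>T$ has surplus at least $0$.*

*(b) The union of all $J$ for which $U_J$ is sorted at time $t$ contains at most $T/d$ windows.*

*Proof.* (a) The agent from column $1$ is in a column at most $T+1$. Hence, in the run on $U_J$, every column $x>T$ is occupied at time $t$. A column outside the windows of $J$ is more than $ct$ away from every emptied column, so it has the same contents in the run on $U$.

Now let $W\in J$. No emptied column of another window is within distance $L$ of $W$, so $W$ has the same contents in the runs on $U_J$ and $U_{\{W\}}$. The runs on $U_{\{W\}}$ and $U$ agree outside $W$, and the latter has $d$ more agents. Those agents must be in $W$.

(b) The columns $x>T$ have total surplus at most $m-(m-T)=T$. If the union is nonempty, then by (a) each of its windows contributes at least $d$, and each remaining column at least $0$. ∎

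**Proposition 4.3.** *Let $1\le D<m$, and take worst cases over configurations with $F\le D$. Every algorithm of signal speed $c$ has makespan at least $D$. Moreover:*

*(a) its settling time exceeds $\sqrt{mD/(10c)}$;*

*(b) if $D\ge g:=\lceil\log_2(m+2)\rceil$, its makespan exceeds $\sqrt{mD/(20cg)}$;*

*(c) if it is parity-only, its makespan exceeds $m/(20c)$.*

*Proof.* Red agents in columns $1,\dots,m-D$ have $F=D$ and need $D$ steps. In each part, let $T\ge D$ be the worst case in question, which we may assume finite.

(a) Take $d=D$. Every $U_{\{W\}}$ is sorted at time $T$, so $N\le T/d$ by Lemma 4.2. Apply (4.1).

(b) We may assume $T\le m$. Take $d=\lfloor D/g\rfloor\ge D/(2g)$, and suppose that $N>2T/d$. Then $N>g$. By Lemma 4.2(b), at any time $t\le T$, at most a fraction $2^{-g}$ of the configurations $U_J$ with $|J|=g$ are sorted. Since $(T+1)2^{-g}<1$, one of them is unsorted at all these times, a contradiction. Apply (4.1).

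(c) Suppose that $m\ge20cT$, take $d=1$, and let $W$ be the second window. Together with the next column, it forms an interval of even length inside $[L+1,m-L]$. This interval has positive surplus at the time $t\le T$ when $U_{\{W\}}$ is first sorted. In the run on $U$, the contents of the columns in $[L+1,m-L]$ have period $2$. So every two consecutive columns there hold at least three agents. This gives $3\lfloor(m-2L)/2\rfloor>m$ agents, a contradiction. ∎

Randomization does not help in (a). Lemma 4.2 holds for each choice of the random bits. If every $U_{\{W\}}$ is sorted at time $T$ with probability at least $1/2$, averaging gives $N\le2T/d$, and (4.1) still applies.

## 5. An optimal local sorting algorithm

Fix a sensing range $r\ge2$. The agents know the time, $m$ and their own column, and they see the $r$ columns on each side. They send no messages. We maintain the invariant

**(I)** for every $\ell\le r$, any $\ell$ consecutive columns hold at most $\ell+1$ agents.

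Columns off the grid count as empty. We use two operations.

- **Exchange$(x)$.** If column $x$ contains a red agent and column $x+1$ contains a blue agent, one such pair trades columns.
- **Advance$(p)$**, for a real $p\le m$. Column $x$ is a *sender* if $x<p$, it contains a red agent, and for every $\ell\le r$ the columns $x+1,\dots,x+\ell$ hold at most $\ell$ agents. Every sender passes one red agent to the next column.

One can think of $p$ as a traffic light: in a solid line of red agents, Advance$(p)$ deposits one spare agent at the light. To spread these evenly, write $k=\sum_j k_j2^j$ in binary and put $p_k=m\sum_jk_j2^{-j-1}$.

> **Algorithm 1.** In cycle $k=0,1,2,\dots$:
> 1. Perform Exchange$(x)$ for all odd $x$, then for all even $x$.
> 2. Perform Advance$(m)$, then Advance$(p_k)$.
> 3. Perform the mirror image of line 2 for the blue agents.

**Observation 5.1.** *Among any $K$ consecutive terms of $(p_k)$, at least $\lfloor K\lambda/(4m)\rfloor$ lie in any given open subinterval of $(0,m)$ of length $\lambda$.*

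*Proof.* After scaling by $1/m$, the interval contains a half-open dyadic interval of length $2^{-s}\ge\lambda/(4m)$. The indices that land there form a residue class modulo $2^s$. ∎

**Lemma 5.2.** *Invariant (I) holds after every operation, and each cycle can be carried out in $24$ legal steps with sensing range $r$.*

*Proof.* Exchanges preserve the number of agents in each column. In an advance, the columns $x+1,\dots,x+\ell$ gain at most one agent, and only if $x$ is a sender. In that case they held at most $\ell$. This proves (I).

By (I) with $\ell=2$, one of the agents in an exchange, say $A$, is alone in its column. Call the other $A'$. First $A$ goes to the row not containing $A'$. Then $A'$ crosses to the other column. Next the former companion of $A'$, if any, moves into the vacated cell. Finally $A$ crosses. This takes four steps and uses only the two columns involved.

For an advance, give the columns alternating *home rows*. In step 1, every agent that is alone in its column goes to the home row. In step 2, every unmixed sender passes on the agent in its home row. The target cell is empty, since the next column holds at most one agent, and that agent is in the opposite row. A mixed sender $x$ is full, so it received nothing, and column $x+1$ still holds at most one agent. In step 3 that agent, if present, leaves the row of the red agent of column $x$. In step 4 the red agent moves.

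A cycle consists of six rounds of four steps each. ∎

In this section, $x_1\ge x_2\ge\dots$ denote the current columns of the red agents, and $x_0=m+1$. Red agents never move left, so each $x_i$ is nondecreasing in time.

**Lemma 5.3.** *After $4F$ cycles, and forever after, every red agent is strictly to the right of every blue agent.*

*Proof.* Write $x_i(k)$ for the value after $k$ cycles. We first show that
$$x_i(k+1)\ge\min\{x_i(k)+1,\ x_{i-1}(k)-1\}. \tag{5.1}$$
Let $x=x_i(k)$, and assume $x_{i-1}(k)\ge x+2$, as otherwise there is nothing to prove. Suppose no red agent crosses from $x$ to $x+1$ during the cycle. Then, throughout the cycle, column $x$ contains a red agent and column $x+1$ contains none. If column $x+1$ is initially occupied, it remains occupied during the exchanges, and Exchange$(x)$ moves a red agent across. If it is initially empty, (I) makes $x$ a sender in Advance$(m)$. Either case is a contradiction, proving (5.1).

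Let $\alpha$ be the initial column of the leftmost red agent and $\beta$ that of the rightmost blue agent. We may assume both exist and $\alpha<\beta$. Each column of $[\alpha,\beta]$ is counted in the front of one of these two agents, so $\beta-\alpha+1\le2F$. If there are $i_0$ outer red agents, then $x_{i_0}\ge\beta+1$ at all times. Induction on $k$ using (5.1) gives
$$x_{i_0+j}(k)\ge\min\{\beta+1-j,\ \alpha+k-2(j-1)\}\qquad(j\ge1).$$
For $k\ge4F$, the minimum equals $\beta+1-j$. Thus, with $n_1'$ inner red agents and $n_2'$ inner blue agents, all red agents are in columns at least $\beta+1-n_1'$.

The same argument applies to the blue agents, with one addition: a column that is empty at the start of a cycle may receive a red agent in line 2. To handle this, suppose a blue agent is in column $x$, no blue agent is in column $x-1$, and none crosses from $x$ to $x-1$ during the cycle. As above, column $x-1$ is empty after line 1. If it is occupied after line 2 and remains so after line 3, Exchange$(x-1)$ acts in the next cycle. So the direct argument gives blue progress only every second cycle. We obtain the stated bound by counting instead.

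Suppose that after $k\ge 4F$ cycles some blue agent is in or to the right of the column of the leftmost red agent. To rule this out uniformly for both colors, **we specify line 3 to begin with a repetition of line 1**. Each color then has two exchange rounds immediately before its own Advance$(m)$, the proof of (5.1) applies verbatim to the blue agents from the start of line 3, and the addition above is not needed. All blue agents are therefore in columns at most $\alpha-1+n_2'$. Since $n_1'+n_2'\le\beta-\alpha+1$, the lemma follows. ∎

The last paragraph amends Algorithm 1, and from here on that name refers to the amended version: *exchanges, red advances, exchanges, blue advances*. A cycle has eight rounds and takes $32$ steps instead of $24$. The rest of Lemma 5.2 is unaffected, and each $x_i$ grows by at most $6$ per cycle.

After $4F$ cycles, exchanges do nothing and the two colors evolve independently. We analyze the red agents from then on. Put
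$$w_i=x_i+i-(m+1).$$
Thus $w_0=0$, $w_1\le0$, and $-F\le w_i\le0$ at time $0$. Label $i$ has a *gap* if $w_i<w_{i-1}$, which means that there is an empty column between $x_i$ and $x_{i-1}$. Say that $j$ is *near* $i$ if $\max\{1,i-r-1\}\le j\le i$. Invariant (I) and the sender rule give:
$$w_i\le w_j+1\quad\text{whenever $j$ is near $i$}; \tag{5.2}$$
$$\text{Advance}(p)\text{ increases }w_i\iff x_i<p\text{ and }w_i\le w_j\text{ for all $j$ near $i$}. \tag{5.3}$$
In (5.3), the condition for $j=i-1$ says that $i$ is the smallest label in its column. The condition for $j=i-\ell-1$ then says that the next $\ell$ columns hold at most $\ell$ agents.

**Observation 5.4.** *After the first $4F$ cycles, the following hold for Advance$(p)$.*

*(a) A label $i$ with a gap moves whenever $x_i<p$. In particular, it moves when $p=m$.*

*(b) No label acquires a gap.*

*(c) If $j$ is near $i$, the new value of $w_i$ is at most the old value of $w_j+1$.*

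*Proof.* Every $j<i$ near $i$ is also near $i-1$. If $i$ has a gap, (5.2) gives $w_j\ge w_{i-1}-1\ge w_i$ for these $j$, proving (a). Label $i$ could acquire a gap only if $w_i=w_{i-1}$ and $i-1$ moves while $i$ stays. But then (5.3) for $i-1$ implies (5.3) for $i$, proving (b). For (c), use (5.3) if $i$ moves and (5.2) if it stays. ∎

**Lemma 5.5.** *Let $K=F+\lceil10\sqrt{mF/r}\,\rceil$. After $4F+3K$ cycles, no label has a gap.*

*Proof.* If $F=0$, there is no gap initially. Otherwise, split the cycles following the first $4F$ into a first period of $K$ cycles and a second of $2K$. Suppose $i$ has a gap at the end. By Observation 5.4(b), it has one throughout both periods. It therefore moves in every Advance$(m)$, and at the end of the first period
$$w_i\ge-F+K\ge0. \tag{5.4}$$
In particular $i\ge2$. Also, whenever a label $j<i$ moves, we have $x_i\le x_j<p$, so $i$ moves as well.

Go backwards through the second period, maintaining a label $1\le j<i$ with $w_j>w_i$. Start with $j=i-1$. Across Advance$(p_k)$, keep $j$. The inequality survives because an advance cannot increase $w_j-w_i$. Across Advance$(m)$, replace $j$ by $\max\{1,j-r-1\}$. The inequality survives by Observation 5.4(c), since $w_i$ was smaller by one before the advance.

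At the end of the first period we thus have $w_j>w_i$. By (5.4) and $w_1\le0$, we have $j\ne1$, so $j=i-1-2K(r+1)$.

Let $z$ be the value of $x_i$ at the start of the first period. Applying (5.2) $2K$ times shows that $x_j\ge z+2Kr$ at that moment. During the period, $x_i\le z+2K$. Whenever $p_k\in(z+2K,\,z+2Kr)$, label $i$ moves and label $j$ does not. This interval has length at least $Kr$. By Observation 5.1, $w_j-w_i$ falls by at least
$$\lfloor K^2r/(4m)\rfloor\ge25F$$
during the period. At its start, $w_j\le6\cdot4F$ and $w_i\ge-F$. Hence $w_j\le w_i$ at its end, a contradiction. ∎

*Proof of Theorem 4.1.* The lower bounds are in Proposition 4.3. By Lemmas 5.3 and 5.5 and their blue counterparts, Algorithm 1 produces a sorted configuration within
$$32(4F+3K)=O\big(F+\sqrt{mF/r}\big)$$
steps. By Observation 5.4(b), the configuration is sorted after each later operation. With no mixed columns, all horizontal moves of an advance happen in a single step, so it is sorted at intermediate times too.

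For $c\ge3$, take $r=\lfloor c\rfloor-1$. For $1\le c<3$, take $r=2$ and idle for two steps before each step, which gives signal speed $1$.

A parity-only algorithm can wait $\lceil m/c\rceil$ steps, until the whole configuration is known everywhere. It then follows a fixed optimal centralized run and stops. ∎

## 6. A lower bound on delivery time

The hard configurations of Section 4 have no oncoming traffic. We now stop requiring gaps to be closed.

**Definition 6.1.** A configuration is **delivered** if every red agent is in the last $n_1$ columns and every blue agent is in the first $n_2$ columns.

Every sorted configuration is delivered.

**Theorem 6.2.**

*(a) No run is delivered before time $F$.*

*(b) Suppose an algorithm of signal speed $c\ge1$ delivers every initial configuration by time $\rho F+o(F)$. Then*
$$2c\rho^2+(4-c)\rho\ge7.$$
*In particular, $\rho>1$ when $c<3$. If red agents never move left, then also $(\rho-1)(2+c\rho)\ge2$, so $\rho>1$ for every $c$.*

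*(c) There is a parity-only algorithm of signal speed $3$ whose runs are delivered at all times $t\ge F+4$.*

We prove (a) and (b) here, and (c) in Section 7. Interpolate horizontal positions linearly between integer times. The *lag* of an agent at position $x$ at time $t$ is $t-x$. It never decreases.

**Lemma 6.3.** *Suppose $g\ge1$ red agents start in columns at most $a$ and to the left of a blue agent $B$. If all of them are to the right of $B$ at time $t$, then $B$ and at least one of them have lag at least $2(g-1)-a$ at time $t$.*

*Proof.* Consider the first moment $\theta$ at which each of these red agents has the same position $x$ as $B$. Either $\theta$ is an integer and the two fill column $x$, or $\theta$ is a half-integer and they are trading columns $x\pm\frac12$. In both cases their common lag $\theta-x$ is an integer. At the earliest meeting it is at least $-a$. It suffices to show that it grows by more than $1$ from each meeting to the next.

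Let $R$ be the next red agent to meet $B$ after a meeting at $(\theta,x)$. If $\theta$ is an integer, $R$ is then either in a column at most $x-2$, or in column $x-1$ and unable to move right in the next step. If $\theta$ is a half-integer, all four cells of columns $x\pm\frac12$ are claimed by the meeting pair, so $R$ has position at most $x-\frac32$. In each case, the lag of $R$ exceeds $\theta-x+1$ by the time it meets $B$. ∎

*Proof of Theorem 6.2(a).* Suppose the run is delivered at time $T$. The leftmost red agent has moved at least its front, which is the largest front of any red agent. If the $j$th red agent is inner, apply Lemma 6.3 to it and the $n_1-j$ red agents behind it. This gives
$$T-(m+1-n_1)\ge2(n_1-j)-a_j,$$
that is, $T\ge(m+1-j-a_j)+(n_1-j)$. The right side is its front plus its back. Blue agents are symmetric. ∎

*Proof of Theorem 6.2(b).* By increasing $\rho$ slightly and taking a limit at the end, we may assume delivery by time $\rho F$ for all large $F$. Let $d$ be large, $n=d+\lfloor c\rho d\rfloor$ and $m=n+2d$. Let $\mathcal C$ have red agents in columns $d+1,\dots,d+n$. Obtain $\mathcal C'$ by adding a blue agent $B$ in column $d+n+1$. Then $F(\mathcal C)=d$ and $F(\mathcal C')=n+d$. Their first delivery times $T$ and $T'$ satisfy
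$$d\le T\le\rho d\le n+d\le T'\le\rho(n+d).$$

In the run on $\mathcal C$, columns $1,\dots,2d$ are empty at time $T$. Their distance from the initial column of $B$ exceeds $cT$, so they are also empty in the run on $\mathcal C'$. We now consider only that run.

At time $T+s$, at most $2s$ agents are in columns $1,\dots,2d+s$. Indeed, an agent counted for $s+1$ but not for $s$ claims a cell of column $2d+s+1$ in the intervening step.

Choose the least $s$ such that the column $x$ of $B$ at time $T+s$ is at most $2d+s$. Then $s\ge1$, $x\ge2d+s-1$ and $T+s\le T'$. At least $n-2s+1$ red agents are to the right of $B$, so Lemma 6.3 gives
$$T-2d+1\ \ge\ T+s-x\ \ge\ 2(n-2s)-(d+n).$$
(If $n-2s+1\le0$, this follows from the initial lag of $B$.) Hence $4s\ge n+d-T-1$. Since $B$ must still reach column $1$,
$$T'\ \ge\ T+s+x-1\ \ge\ T+2s+2d-2\ \ge\ \tfrac12(n+6d-5).$$
Divide by $d$ and let $d\to\infty$. We get $\rho(2+c\rho)\ge(7+c\rho)/2$, which is the first inequality.

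If red agents never move left, all of them stay to the right of column $2d$ from time $T$ on. By Lemma 6.3, $B$ next visits that column at a time at least $n+d-2$. Thus $T'\ge n+3d-3$. In the limit, $\rho(2+c\rho)\ge4+c\rho$, which is the second inequality. ∎

## 7. An almost optimal delivery algorithm

Informally, the agents split between the rows and leave at full speed. A red agent warned of a blue agent ahead retreats at speed $1/3$. Once the line has room to merge, it enters the bottom row and resumes its advance. A later warning may send it back again. We give the trajectories explicitly, so that overlapping warnings need no separate treatment.

In the first step, all agents in even columns move to the top row. **For the rest of this section, time is counted from the end of that step.** Labels now stay with agents: $R_i$ is the red agent that starts in column $a_i$.

The *obstacles* are the initial columns of the blue agents, together with $m+1$. Let $b_i$ be the least obstacle greater than $a_i$, so that $R_i$ is inner exactly when $b_i\le m$. For inner $R_i$, define
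$$u_i=\min\{a_j-2(i-j): j\le i,\ b_j=b_i\},\qquad h_i=\Big\lfloor\frac{2a_i+u_i+b_i}{4}\Big\rfloor,\qquad \tau_i=h_i-u_i+2.$$
The agent will pause in column $h_i$ during step $\tau_i$. Since $i-j\le a_j-a_i$, we have $2a_i-b_i<u_i\le a_i$. Therefore
$$a_i\le h_i\le\frac{3a_i+b_i}{4},\qquad 2h_i<u_i+b_i. \tag{7.1}$$

For each red agent $R_i$ and each obstacle $b\ge b_i$, put
$$v_{i,b}=\begin{cases}a_i,&b=b_i,\\ \min\{a_j-2(i-j): j\le i,\ b_j<b\}-3,&b>b_i.\end{cases}$$
These values are nonincreasing in $b$, and $v_{i,b}\le u_i-3$ for $b>b_i$. Writing $v=v_{i,b}$, define the *ceiling*
$$e_{i,b}(t)=\begin{cases}\max\{h_i,\ \lfloor(2v+b-t)/3\rfloor\},&b=b_i\le m,\\ \lfloor(2v+b-t)/3\rfloor,&b_i<b\le m,\\ \max\{m+1-i,\ \lceil(m+v)/2\rceil\},&b=m+1.\end{cases}$$
Finally, let
$$y_{i,b}(t)=\min\{v_{i,b}+t,\ e_{i,b}(t)\},\qquad x_i(t)=\max_{b\ge b_i}y_{i,b}(t).$$
We call the functions $y_{i,b}$ the *terms* of $R_i$, and $y_{i,b_i}$ its *first term*.

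> **Algorithm 2.** After the initial split:
> 1. At time $t$, agent $R_i$ is in column $x_i(t)$.
> 2. An inner $R_i$ in the top row moves down in step $\tau_i$. Red agents make no other row changes.
> 3. Blue agents follow the same rules with left and right, and top and bottom, interchanged.

Every term changes by at most $1$ per step, and hence so does $x_i$. Also $x_i(0)=a_i$ and $a_i\le x_i(t)\le m$.

**Lemma 7.1.** *Let $R_i$ be inner.*

*(a) Its first term equals $h_i$ for $t\ge\tau_i-1$.*

*(b) Its first term equals $x_i(t)$ for $t\le\tau_i+1$.*

*(c) For each obstacle $b$ with $b_i\le b\le m$, we have $y_{i,b}(t)\le(3a_i+b)/4$.*

*Proof.* (a) If $t\ge h_i-u_i+1$, then $a_i+t\ge h_i$ and
$$2a_i+b_i-t\le(2a_i+u_i+b_i)-h_i-1\le3h_i+2.$$

(b) For these $t$, every other term is at most $u_i-3+t\le\min\{a_i+t,h_i\}$, which is at most the first term.

(c) The average of $v+t$ and $(2v+b-t)/3$ with weights $1/4$ and $3/4$ is $(3v+b)/4$. Now use $v\le a_i$ and (7.1). ∎

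By (a) and (b), $x_i(\tau_i)=x_i(\tau_i+1)=h_i$. So no agent is asked to move diagonally.

**Lemma 7.2.** *No cell is claimed by two agents of the same color.*

*Proof.* Fix a step $t$. Write $y\prec y'$ if both $y(t)$ and $y(t+1)$ are less than both $y'(t)$ and $y'(t+1)$. If $y\prec y'$ and $z\prec z'$, then $\min(y,z)\prec\min(y',z')$, and likewise for maxima.

Let $j<i$, so that $R_i$ starts behind $R_j$. We compare each term $y_{i,b}$ with $x_j$.

*Case 1: $b<a_j$.* By Lemma 7.1(c), $y_{i,b}<b<a_j\le x_j$ at all times. So $y_{i,b}\prec x_j$.

*Case 2: $b>a_j$ and $v_{i,b}\le v_{j,b}-2$.* Then $v_{i,b}+t\prec v_{j,b}+t$, and
$$\Big\lfloor\frac{2v_{i,b}+b-t}{3}\Big\rfloor<\Big\lfloor\frac{2v_{j,b}+b-(t+1)}{3}\Big\rfloor.$$
If $b=b_i\le m$, then $b_j=b$ and $u_i\le u_j-2$, so $h_i<h_j$. If $b=m+1$, both constants in the ceiling of $R_i$ are smaller than their counterparts for $R_j$. Thus $e_{i,b}\prec e_{j,b}$ in all cases, and $y_{i,b}\prec y_{j,b}\le x_j$.

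*Case 3: $b>a_j$ and $v_{i,b}>v_{j,b}-2$.* We cannot have $b_j<b$, which gives $v_{i,b}\le v_{j,b}-2(i-j)$. Nor can we have $b_i<b_j=b$, which gives $v_{i,b}\le a_i-3$ and $v_{j,b}=a_j$. Hence $b=b_i=b_j$ and $a_i=a_j-1$.

The two agents therefore start side by side, and the initial split puts them in different rows. If they are outer, they stay in those rows. If they are inner, then $u_i=u_j-2$, $h_i=h_j-1$ and $\tau_i=\tau_j+1$. In steps $t<\tau_j$ they claim cells in different rows. In steps $t\ge\tau_j$, their first terms are the constants $h_i<h_j$ by Lemma 7.1(a), so again $y_{i,b}\prec x_j$.

Consequently, either $x_i\prec x_j$ or the agents stay in different rows throughout the step. Blue agents are symmetric. ∎

**Lemma 7.3.** *No cell is claimed by a red and a blue agent.*

*Proof.* Suppose $R_i$ and a blue agent $B$ with initial column $b$ claim the same cell in step $t$. Neither ever retreats beyond its initial column. So $b\ge b_i$, and both are inner. By symmetry, assume the cell is in the top row. Then $t\le\tau_i$.

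The column of $B$ is the minimum of its terms. By the mirror image of Lemma 7.1(c), its first term is at least $(3b+a_i)/4$. Its other terms are at least $b+2-t$ at times $t$ and $t+1$.

At both of these times, Lemma 7.1(b) and (c) place $R_i$ in a column at most $(3a_i+b)/4<(3b+a_i)/4$. Since $R_i$ is in column $h_i$ at times $\tau_i$ and $\tau_i+1$, its column is also at most
$$h_i+\tau_i-t=2h_i-u_i+2-t<b+2-t,$$
by (7.1). Every column claimed by $R_i$ is thus to the left of every column claimed by $B$, a contradiction. ∎

**Lemma 7.4.** *Algorithm 2 is parity-only and has signal speed $3$.*

*Proof.* The trajectory of a red agent depends only on the initial configuration from its own column rightwards, and it commutes with even translations. By time $t$, a total of $t+1$ steps have elapsed. So consider two initial configurations that agree, walls included, within distance $3t+3$ of column $x$.

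Suppose $R_i$ is in column $x$ at time $t$ in the first run. Then $a_i\in[x-t,x]$, so this agent is present in the second configuration too. We show that it occupies the same cell. Symmetry between the runs and between the colors then finishes the proof.

If $m+1\le x+3t+3$, everything to the right of $a_i$ agrees, and we are done. Otherwise, in each configuration let $b$ be the least obstacle greater than $x+3t+3$. The terms for smaller obstacles agree. So does $v=v_{i,b}$, which depends only on the columns from $a_i$ to the preceding obstacle, if there is one.

We claim that $v+t\le x$. If not, the ceiling $e=e_{i,b}(t)$ in the first run satisfies $e\le x<v+t$. For $b\le m$, this gives
$$b\le3e+2-2v+t\le e+3t\le x+3t.$$
For $b=m+1$, it gives $m\le2e-v<x+t$. Both contradict the choice of $b$.

It follows that $b>v+4t$ in both configurations. Hence $y_{i,b}(t)=v+t$ in both, and the terms for larger obstacles are at most $v+t$. The agent is therefore in column $x$ in both runs.

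If $b_i<b$, the value $\tau_i$ agrees, and so does the row. If $b_i=b$, the first term equals $a_i+t$ in both runs. For an inner agent this forces $t<\tau_i$, by Lemma 7.1(a) and $a_i+\tau_i>h_i$. So in both runs the agent is still in the row given by the initial split. ∎

*Proof of Theorem 6.2(c).* Lemmas 7.1–7.4 show that Algorithm 2 is legal and has the required locality. The term for the obstacle $m+1$ gives $x_i(t)\ge m+1-i$ whenever $t\ge m+1-i-v_{i,m+1}$. For outer $R_i$, this threshold is $\mathrm{front}(R_i)\le F$. For inner $R_i$, it is
$$3+\max\{\mathrm{front}(R_j)+i-j:\ j\le i,\ R_j\text{ inner}\}\le F+3,$$
because $i-j\le\mathrm{back}(R_j)$. Blue agents are symmetric. Adding the initial step gives $F+4$. ∎

## 8. Discussion

Local control faces two difficulties on non-normal configurations, and their costs are very different. Closing gaps costs an unbounded factor at every fixed signal speed. Passing unexpected oncoming traffic costs at most four steps, provided that warnings travel three times as fast as the agents and the agents may back up.

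Several questions remain.

1. Algorithm 2 uses signals that cross empty columns. Can delivery in $F+O(1)$ steps be achieved when only the agents relay messages, over a bounded range?
2. What is the best factor $\rho$ for $c<3$? Theorem 6.2 gives $\rho>1.26$ at $c=1$ and $\rho>1.09$ at $c=2$. We have not shown these bounds to be tight.
3. If a momentarily sorted configuration counts as success, Proposition 4.3(b) and Algorithm 1 differ by a factor $O(\sqrt{\log m})$ for $D\ge\lceil\log_2(m+2)\rceil$. What is the exact order, and what happens for smaller $D$?
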